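\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}_0}
\newcommand{\kreg}{\kappa_{\mathrm{reg}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}

\begin{document}
\begin{frontmatter}

\title{Round Barrier Certificates for Finite-time Safety Verification: How Many Auxiliary States Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite-time safety of a perturbed ordinary differential equation is known to be equivalent to the existence of a time-dependent barrier certificate. We ask whether the certificate can be taken \emph{round}, that is, of the form $\|\Theta_t(x)\|^2-1-t$ with diffeomorphisms $\Theta_t$. We consider Lipschitz systems that are affine in the disturbance, with compact convex disturbance and initial sets and a bounded open safe set. The answer is negative in general, but becomes positive once finitely many auxiliary states are adjoined. We determine the worst-case number of such states in every dimension $n$. If the complement of the safe set has no bounded component, this number is $0$ for $n\le2$, exactly $1$ for $n=3$, and unbounded for $n\ge4$. For arbitrary safe sets it is $0$ for $n=1$, exactly $1$ for $n=2$, and unbounded for $n\ge3$. For one cubic system in $\R^4$, safe for all time, it grows linearly with the horizon. The proofs use left-orderability of $3$-manifold groups and the homology of the loop space of the sphere.
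\end{abstract}

\end{frontmatter}

\section{Introduction}

A barrier certificate proves that a system is safe without computing its trajectories \cite{PJ}. Over a finite horizon the certificate may depend on time, and its negative set is then a tube that contains all trajectories and avoids the unsafe states. Li, Wu, Wu, Wang and Xue \cite{Li} proved that this method is complete: a perturbed system that stays in a bounded open set during $[0,T]$ has a continuously differentiable time-dependent certificate.

Their theorem puts no restriction on the cross-sections of the tube. In computations, however, the cross-section is often chosen in advance and only moved and deformed, as with ellipsoidal funnels \cite{MT}. The most permissive version of this idea allows a quadratic function in arbitrary time-dependent coordinates. We call such a certificate round. In stability theory little is lost by the analogous restriction, because Lyapunov functions become quadratic after a change of variables \cite{GSW}. It is natural to ask whether the same is true of finite-time safety and, if not, what must be added.

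In this paper we answer both questions, in the setting of \cite{Li} and for convex initial sets. Round certificates can fail to exist, even for a polynomial system in $\R^3$ whose initial and safe sets are Euclidean balls. They always exist after finitely many auxiliary states are adjoined. These states observe the system and do not act on it. Our main result gives their worst-case number. If the safe set has no cavities, none is needed in the plane, \emph{a single one suffices in $\R^3$, whatever the system and the horizon}, and no fixed number suffices in $\R^4$. If cavities are allowed, both thresholds drop by one dimension. The numbers stay the same if the ball is replaced by any fixed smooth compact cross-section adapted to the problem.

The proof has four steps. We first reduce the problem to the construction of nested families of moving balls. We then build such families in any dimension by storing a polygonal record of the trajectory. In low dimensions we build them instead in the universal cover of an invariant domain, and a left order on its fundamental group lets one real variable distinguish the sheets. Finally, we show that the auxiliary states must carry part of the homology of a loop space, which gives the lower bounds.

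\subsection{Related Work}

Converse barrier theorems for the infinite horizon include \cite{WS,Ratschan,Liu,MS,MC}. The finite horizon is treated in \cite{Li} and, more recently, in \cite{Xue}. To our knowledge, none of these results prescribes the shape of the certified set. Topological obstructions to safety appear in \cite{KK,dSA}. They concern the existence of a feedback that renders a given set invariant, whereas our systems are already safe and the obstruction concerns the form of the proof.

The closest precedent for our question is in stability theory. Wilson \cite{Wilson} showed that level sets of Lyapunov functions are homotopy spheres. Gr\"une, Sontag and Wirth \cite{GSW} deduced that, for $n\neq4$, a homeomorphism turns a Lyapunov function into $\|x\|^2$. Certificates obtained by composing a simple function with a learned diffeomorphism are used in \cite{TSH}. Auxiliary differential equations are known to add deductive power in invariance proofs \cite{Platzer}, and extra coordinates remove topological limitations of neural differential equations \cite{DDT}. We know of no earlier bounds on the number of states needed for a certificate of fixed shape.

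Several classical ideas enter the proofs. The polygonal record is modelled on the broken-geodesic approximation of path spaces \cite[\S16]{Milnor}. The function $\tau$ in Lemma~\ref{lem:domains} is a smooth subsolution for a minimum-time problem, as in the duality theory of \cite{Vinter}. The link between left orders and embeddings of covering spaces is due to Farrell \cite{Farrell}. Orderability of the relevant groups is due to Howie and Short and to Boyer, Rolfsen and Wiest \cite{BRW}. The loop-space homology is that of Bott and Samelson \cite{BS}.

\section{Preliminaries}

This section introduces the systems, the certificates and the quantity to be determined. We write $\B$ for the closed Euclidean unit ball and $\mathbb S^{\ell-1}$ for the unit sphere of $\R^\ell$. Smooth means $C^\infty$. A \emph{ball} in an $N$-manifold is a smoothly embedded copy of $\B\subset\R^N$. The derivative of a function $Q$ along a vector field $W$ is written $WQ$.

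We consider the system
\begin{equation}\label{sys}
\dot x=f(x,d)=f_1(x)+f_2(x)d,\qquad x\in\R^n,
\end{equation}
with measurable disturbances $d(\cdot)$ taking values in $\cD\subset\R^m$, an initial set $\cX$, a safe set $\cS$ and a horizon $T\in(0,\infty)$.

\begin{assumption}\label{ass}
The maps $f_1,f_2$ are locally Lipschitz. The sets $\cD$ and $\cX$ are nonempty, compact and convex. The set $\cS$ is open and bounded and contains $\cX$.
\end{assumption}

This assumption is in force throughout. Only the values of $f$ on $\overline\cS$ matter. After multiplying by a cutoff, we may therefore suppose that $\|f\|\le M$ and that $f$ is $L$-Lipschitz in $x$ on all of $\R^n$, with $L,M>0$. A \emph{cavity} of $\cS$ is a bounded connected component of $\R^n\setminus\cS$.

\begin{definition}[Safety]
The system is \emph{safe} if every trajectory starting in $\cX$ stays in $\cS$ during $[0,T]$. It is safe \emph{with tolerance} $\epsilon\in(0,M]$ if the same holds for all solutions of $\dot x\in f(x,\cD)+\epsilon\B$.
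\end{definition}

Since the sets $f(x,\cD)$ are compact and convex, the set of states reached during $[0,T]$ is compact. By Gr\"onwall's inequality, every safe system thus has a positive tolerance.

An \emph{extension of order} $k\ge0$ adjoins to \eqref{sys} the equation
\begin{equation}\label{ext}
\dot y=g(x,y,d,t),\qquad y(0)=0\in\R^k,
\end{equation}
where $g$ is continuous, bounded, and Lipschitz in $z=(x,y)$ uniformly in $(d,t)$. We put $\mathcal L^dv=\partial_tv+\nabla_zv\cdot(f,g)$.

\begin{definition}[Certificates]
A \emph{certificate of order $k$} is an extension of order $k$ together with a $C^1$ function $v\colon\R^{n+k}\times[0,T]\to\R$ such that
\begin{equation}\label{bar}
\begin{cases}
v(\cdot,0)<0&\text{on }\cX\times\{0\},\\
v\ge0&\text{on }\partial\cS\times\R^k\times[0,T],\\
\mathcal L^dv\le0&\text{on }\overline\cS\times\R^k\times[0,T],\text{ for all }d\in\cD.
\end{cases}
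\end{equation}
It is \emph{regular} if $\{v\le0\}$ is compact and $\nabla_zv\ne0$ on $\{v=0\}$. It is \emph{round} if
\[
v(z,t)=\|\Theta_t(z)\|^2-1-t
\]
for a smooth family of diffeomorphisms $\Theta_t$ of $\R^{n+k}$.
\end{definition}

Certificates of order $0$ are those of \cite{Li}. Round certificates are regular. For $s\in[0,T]$, the \emph{tube} of a certificate up to time $s$ is
\[
E_s=\{(z,t)\mid x\in\cS,\ 0\le t\le s,\ v(z,t)<0\}.
\]

\begin{proposition}\label{prop:tube}
A trajectory of \eqref{sys}--\eqref{ext} whose graph meets $E_T$ stays in $E_T$ up to time $T$. In particular, a system with a certificate of any order is safe. If the certificate is regular, then $E_s$ deformation retracts onto $E_0$. If it is round, then $E_s$ is contractible.
\end{proposition}

The proof is in Appendix A. Let $\kappa$ be the least order of a round certificate and $\kreg\le\kappa$ the least order of a regular one. Are these numbers finite for every safe system, and how large can they be?

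\section{Converse Theorems for Round Certificates}

In this section we construct round certificates, first in arbitrary dimension and then in dimensions at most three. We then derive an obstruction and state the main theorems.

A \emph{moving domain} in a manifold is a family $B_t=\{Q(\cdot,t)\le0\}$, $t\in[a,b]$, where $Q$ is smooth, $\{Q\le0\}$ is compact, and $0$ is a regular value of each $Q(\cdot,t)$. Equivalently, $B_t$ is the image of a compact smooth domain under a compactly supported smooth ambient isotopy. It is \emph{strictly invariant} for a continuous field $G(\cdot,d,t)$ if $\partial_tQ+GQ<0$ on $\{Q=0\}$ for all $d\in\cD$. This does not depend on the choice of $Q$. A \emph{funnel} is a strictly invariant moving ball.

\begin{lemma}\label{lem:glue}
Let $a<t_*<b$. Let $B_t^-$, $t\in[a,t_*]$, and $B_t^+$, $t\in[t_*,b]$, be funnels in one manifold, for fields $G^-$ and $G^+$ defined on $[a,b]$. If $B^-_{t_*}\subset\Int B^+_{t_*}$, then there is a funnel on $[a,b]$ from $B_a^-$ to $B_b^+$ for a field $(1-\theta(t))G^-+\theta(t)G^+$, with $\theta\colon[a,b]\to[0,1]$ smooth.
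\end{lemma}

A \emph{chain of order $k$} consists of times $0=t_0<\dots<t_J=T$ and, on each stage $[t_{j-1},t_j]$, a funnel $B^j_t\subset\cS\times\R^k$ for some extension $(f,g_j)$, such that
\begin{equation}\label{nest}
\cX\times\{0\}\subset\Int B^1_0,\qquad B^j_{t_j}\subset\Int B^{j+1}_{t_j}\quad(1\le j<J).
\end{equation}

\begin{lemma}\label{lem:round}
A chain of order $k$ yields a round certificate of order $k$. If the $g_j$ are smooth and independent of $d$, so is the resulting $g$.
\end{lemma}

Both lemmas are proved in Appendix A. We will also use the following standard smoothing fact (compare \cite[Appendix B]{LSW}).

\begin{itemize}
\item[(S)] Let $Q$ be Lipschitz near a compact subset $A$ of Euclidean space, and let $W$ be a continuous field with $WQ\le c$ almost everywhere near $A$. The mollifications $Q_\lambda$ converge to $Q$ and satisfy $WQ_\lambda\le c+o(1)$, uniformly on $A$ and uniformly over equicontinuous families of fields $W$.
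\end{itemize}
Indeed, $WQ_\lambda(z)$ is an average of $\nabla Q(z')\cdot W(z)$ over $\|z'-z\|\le\lambda$. In particular, such an inequality, valid almost everywhere in an open set, holds in integrated form along every orbit of $W$ in that set.

\begin{proposition}\label{prop:general}
If the system is safe with tolerance $\epsilon$, then $\kappa\le n\lceil4LMT/\epsilon\rceil$.
\end{proposition}

\begin{proof}
Translate so that $0\in\cX$. Let $J=\lceil4LMT/\epsilon\rceil$, $\Delta=T/J$ and $t_j=j\Delta$. Take $y=(y_1,\dots,y_J)\in(\R^n)^J$. On stage $j$, let $\dot y_j=f(x,d)$ and $\dot y_i=0$ for $i\ne j$. Then $y_0:=x-\sum_{i\ge1}y_i$ is constant. We use the linear coordinates $(y_0,\dots,y_J)$ and put $x_i=y_0+\dots+y_i$, so that $x_J=x$.

Let $\mathcal V(x)$ be the convex hull of $0$ and $f(x,\cD)+\frac\epsilon2\B$. It lies in $\frac32M\B$. Let $s_i(t)$ be the length of $[0,t]\cap[t_{i-1},t_i]$, and define
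\[
Q_0=\dist(y_0,\cX),\qquad Q_i=\dist\big(y_i,\,s_i(t)\mathcal V(x_{i-1})\big),\qquad Q=\max_{0\le i\le J}Q_i .
\]
The function $Q$ is Lipschitz in $(z,t)$ and has compact sublevel sets.

\emph{Small values of $Q$ are safe.} Suppose $Q=0$. The polygon $x_0,\dots,x_J$ starts in $\cX$. Its $i$th side can be traversed in time at most $\Delta$ with a velocity in $f(x_{i-1},\cD)+\frac\epsilon2\B$. Along this side $f$ varies by at most $\frac32LM\Delta\le\frac38\epsilon$. The polygon is thus a solution of $\dot x\in f(x,\cD)+\epsilon\B$ of duration at most $T$, so $x\in\cS$. By compactness, there is $\beta\in(0,\epsilon/(8LJ)]$ such that $Q\le\beta$ implies $x\in\cS$.

\emph{$Q$ does not increase along trajectories in $\{Q<\beta\}$.} On stage $j$, the $Q_i$ with $i<j$ are constant, and so are $Q_i=\|y_i\|$ for $i>j$. Moreover
\[
L\|x-x_{j-1}\|\le L\big(\tfrac32M\Delta+J\beta\big)\le\tfrac\epsilon2 .
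\]
Hence $\dot y_j$ lies in the fixed convex set $\mathcal V=\mathcal V(x_{j-1})$. Since $s\mathcal V+s'\mathcal V=(s+s')\mathcal V$, the distance $Q_j$ does not increase.

\emph{The level sets are transverse to a dilation.} Let $Y=(y_0,\Lambda y_1,\dots,\Lambda^Jy_J)$ with $\Lambda\ge1$. The function $Q_i$ depends only on $y_0,\dots,y_i$ and $t$. It is convex in $y_i$ and vanishes at $y_i=0$, so $y_i\cdot\nabla_{y_i}Q_i\ge Q_i$. Therefore $YQ_i\ge\Lambda^i(Q_i-C/\Lambda)$ almost everywhere on $\{Q<\beta\}$, with $C$ independent of $\Lambda$. For large $\Lambda$ this gives $YQ\ge\beta/4$ almost everywhere on $\{\beta/2<Q<\beta\}$.

Choose $\beta/2<a_1<b_1<\dots<a_J<b_J<\beta$, and let $c_j(t)$ increase affinely from $a_j$ to $b_j$ on stage $j$. Mollify $Q$ on $\R^{n+nJ}\times[t_{j-1}+\lambda,t_j-\lambda]$ and stretch this time interval affinely onto stage $j$. Call the result $Q^j$, and let $B_t^j=\{Q^j(\cdot,t)\le c_j(t)\}$. For small $\lambda$, these sets lie in $\cS\times\R^{nJ}$, satisfy \eqref{nest}, and contain the origin in their interiors. By (S), on their boundaries $YQ^j>0$ and $\mathcal L^dQ^j<\dot c_j$.

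Every nonzero orbit of $Y$ runs from the origin to infinity, so it crosses $\partial B_t^j$ exactly once, transversally. Sliding along the orbits identifies $B^j_t$ with a small Euclidean ball. We have a chain of order $nJ$, and Lemma~\ref{lem:round} applies.
\end{proof}

In low dimensions almost all of this record can be discarded. We start from invariant domains in $\R^n$, whose topology may change from stage to stage.

\begin{lemma}\label{lem:domains}
If the system is safe, there are times $0=t_0<\dots<t_J=T$ and connected strictly invariant moving domains $K_t^j\subset\cS$, $t\in[t_{j-1},t_j]$, with $\cX\subset\Int K^1_0$ and $K^j_{t_j}\subset\Int K^{j+1}_{t_j}$. If $\cS$ has no cavities, they can be chosen so that $\R^n\setminus K^j_t$ has no bounded component.
\end{lemma}

Call a compact connected smooth domain $K\subset\R^n$ \emph{admissible} if $n=2$, or if $n=3$ and $\R^3\setminus K$ is connected. Let $K_t=\Phi_t(K)$, $t\in[a,b]$, be a moving domain given by an isotopy $\Phi_t$. Let $\Pi\colon\widetilde K\to K$ be the universal cover, let $U$ be the interior of $\widetilde K$, and put $\Pi_t=\Phi_t\circ\Pi$. Denote by $\tilde f$ the lift of the field $(D\Phi_t)^{-1}(f\circ\Phi_t-\partial_t\Phi_t)$. Thus $\Pi_t$ maps trajectories of $\tilde f$ to trajectories of $f$.

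\begin{lemma}\label{lem:cover}
Suppose that $K$ is admissible and $K_t$ is strictly invariant for $f$. For every compact $A\subset U$ there is a funnel $D_t\subset U$, $t\in[a,b]$, for $\tilde f$ with $A\subset\Int D_a$.
\end{lemma}

Lemmas~\ref{lem:domains} and~\ref{lem:cover} are proved in Appendix A. For the latter it is not enough that $U$ is a union of balls, because the boundary of a funnel must stay ahead of the disturbance at every instant. We need arbitrarily large balls with collars of uniform width, and these come from Proposition~\ref{prop:exhaust} in Appendix B.

We say that a function $\sigma$ on $U$ \emph{separates} a compact set $A$ if $\sigma(p)\ne\sigma(p')$ for all distinct $p,p'\in A$ in the same fibre of $\Pi$. These pairs form a compact set, since $\Pi$ is a local homeomorphism. For continuous separating $\sigma$, the differences $|\sigma(p)-\sigma(p')|$ therefore have a positive lower bound, which we call a \emph{gap}. By Proposition~\ref{prop:height} in Appendix B, smooth separating functions exist when $K$ is admissible.

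\begin{proposition}\label{prop:one}
Let $n=2$, or let $n=3$ and $\cS$ have no cavities. If the system is safe, it has a round certificate of order $1$, with $g$ smooth and independent of $d$.
\end{proposition}

\begin{proof}
The domains of Lemma~\ref{lem:domains} can be taken admissible. Let $\Pi_t^j\colon U_j\to\Int K^j_t$ be the covering maps defined above. Since $U_j$ is simply connected, there are smooth maps $\iota_j\colon U_j\to U_{j+1}$ with $\Pi^{j+1}_{t_j}\circ\iota_j=\Pi^j_{t_j}$. Likewise, the inclusion of a convex neighbourhood of $\cX$ in $\Int K^1_0$ lifts to a map $\iota_0$ into $U_1$.

\emph{Step 1: funnels in the covers, forward in time.} Lemma~\ref{lem:cover} gives, successively, funnels $D_t^j=\psi^j_t(\B)\subset U_j$, with $\psi^j_t$ smooth families of embeddings, such that
\[
\iota_0(\cX)\subset\Int D^1_0,\qquad \iota_j(D^j_{t_j})\subset\Int D^{j+1}_{t_j}.
\]
Choose compact neighbourhoods $A_j$ of $\bigcup_tD^j_t$ with $\iota_j(A_j)\subset A_{j+1}$.

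\emph{Step 2: heights, backward in time.} Let $\sigma_j'$ be smooth and separate $A_j$. Put
\[
\sigma_J=\sigma'_J,\qquad \sigma_j=\sigma_{j+1}\circ\iota_j+\delta_j\sigma'_j\quad(j<J).
\]
Then $\sigma_j$ separates $A_j$ for small $\delta_j>0$. To see this, take distinct $p,p'\in A_j$ in one fibre. If $\iota_jp=\iota_jp'$, the second term distinguishes them. Otherwise $\iota_jp$ and $\iota_jp'$ are distinct points of $A_{j+1}$ in one fibre, and the first term differs by at least a gap of $\sigma_{j+1}$.

Let $3\eta_j$ be a gap of $\sigma_j$. The map
\[
H^j_t(p,w)=\big(\Pi^j_t(p),\ \sigma_j(p)+\eta_jw\big)
\]
is an injective local diffeomorphism on $\Int A_j\times(-\frac32,\frac32)$. Hence
\[
B^j_t=\big\{H^j_t(\psi^j_t(u),w)\ \big|\ \|u\|^2+w^2\le1\big\}
\]
is a moving ball in $\cS\times\R$. The interior of $B^{j+1}_{t_j}$ contains the compact set
\[
\big\{\big(\Pi^j_{t_j}(p),\,\sigma_{j+1}(\iota_jp)\big)\ \big|\ p\in D^j_{t_j}\big\}.
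\]
It therefore contains $B^j_{t_j}$ if $\delta_j$ and then $\eta_j$ are small enough. We make these choices in the order $j=J-1,\dots,1$.

Let $\bar\sigma$ be smooth on $\R^n$ and equal to $\sigma_1\circ\iota_0$ on $\cX$. Compose every $H_t^j$ with the shear $(x,y)\mapsto(x,y-\bar\sigma(x))$. This preserves the inclusions just obtained and gives $\cX\times\{0\}\subset\Int B^1_0$. So \eqref{nest} holds.

\emph{Step 3: the auxiliary equation.} Near the compact set $\{(z,t)\mid z\in B^j_t\}$, the coordinate $w$ is a smooth function of $(x,y,t)$ with $\partial_yw=1/\eta_j$. Put $g_j=-\mu\eta_jw$ on this set, with $\mu>0$, and extend it smoothly with compact support. Along trajectories of $(f,g_j)$ in the set, $p=\psi^j_t(u)$ follows $\tilde f$ and $\dot w=-\mu w+O(1)$, uniformly in $\mu$, $d$ and $t$. Thus
\[
\tfrac{d}{dt}\big(\|u\|^2+w^2\big)=2\,u\cdot\dot u-2\mu w^2+O(|w|).
\]
Since $D^j_t$ is a funnel, $u\cdot\dot u<0$ when $\|u\|=1$. On the sphere $\|u\|^2+w^2=1$, the derivative is therefore negative for $|w|\le w_0$, with $w_0>0$ independent of $\mu$. For large $\mu$ it is also negative for $|w|\ge w_0$. We have a chain of order $1$, and Lemma~\ref{lem:round} applies.
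\end{proof}

We turn to the obstruction. Let $\ell\in\{2,3\}$, and let $\cD_\ell$ be the set of skew-symmetric $\ell\times\ell$ matrices of operator norm at most $1$. It is an interval for $\ell=2$ and a three-dimensional ball for $\ell=3$. Let $e$ be the first basis vector of $\R^\ell$. For an integer $q\ge1$, let $Z$ be the space of tuples $\zeta=(a_1,\dots,a_q)$ of unit vectors orthogonal to $e$. On the $i$th interval $[(i-1)\pi,i\pi]$, define
\[
d_\zeta(t)=a_ie^\top-ea_i^\top\in\cD_\ell,\qquad \gamma_\zeta(t)=e\cos t+a_i\sin t .
\]
Then $\dot\gamma_\zeta=d_\zeta\gamma_\zeta$. The path $\gamma_\zeta$ runs $q$ times from pole to pole along meridians, and its first coordinate does not depend on $\zeta$.

\begin{lemma}\label{lem:loop}
Let $\cD=\cD_\ell$ and $q\pi\le T$. Suppose that all the disturbances $d_\zeta$ steer a point $x_0\in\cX$ to the same state $x_*$ at time $q\pi$. Given a certificate of order $k$, let $z_\zeta$ be the corresponding extended trajectories. Suppose there is a null-homotopic map $\omega\colon E_{q\pi}\to\mathbb S^{\ell-1}$ with $\omega(z_\zeta(t),t)=\gamma_\zeta(t)$ for all $\zeta$ and $t$. Then $k\ge1$ if $\ell=2$, and $k\ge q+1$ if $\ell=3$.
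\end{lemma}

\begin{proof}
The final auxiliary state $y_\zeta(q\pi)$ depends continuously on $\zeta$ and lies in the open set
\[
O=\{y\in\R^k\mid(x_*,y,q\pi)\in E_{q\pi}\}.
\]
Let $\mathcal P$ be the space of paths in $\mathbb S^{\ell-1}$ from $e$ to $(-1)^qe$. We claim that $\gamma\colon Z\to\mathcal P$ factors through $O$ up to homotopy.

A null-homotopy of $\omega$ provides paths $\alpha(z,t)$ from $e$ to $\omega(z,t)$, continuous in $(z,t)\in E_{q\pi}$. Consider the concatenations
\[
\alpha(z_\zeta(s),s)*\gamma_\zeta|_{[s,q\pi]}\in\mathcal P,\qquad0\le s\le q\pi .
\]
For $s=0$ this is $\gamma_\zeta$ preceded by a fixed loop. For $s=q\pi$ it depends only on $y_\zeta(q\pi)$. Prefixing a fixed loop is a homotopy equivalence of $\mathcal P$, so the claim follows.

If $\ell=2$, changing the sign of $a_1$ changes the total angle of $\gamma_\zeta$ by $2\pi$. Then $\gamma$ meets two components of $\mathcal P$, so $O$ is not a point and $k\ge1$.

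If $\ell=3$, then $Z$ is a $q$-torus. By the Bott--Samelson theorem \cite{BS}, the homology $H_*(\Omega\mathbb S^2;\mathbb Z_2)$ of the based loop space, with the product induced by concatenation, is the polynomial algebra on a class $u$ of degree $1$. The circle of all meridians, closed up by one fixed meridian, sweeps out the sphere with degree $\pm1$. It therefore represents $u$. Insert the fixed meridian and its reverse at each intermediate visit of $\gamma_\zeta$ to $-e$, and close up the path at the end if $q$ is odd. This identifies $\gamma_*[Z]$ with $u^q\ne0$. Hence $H_q(O;\mathbb Z_2)\ne0$. An open subset of $\R^k$ has no homology in positive degrees $\ge k$, so $k\ge q+1$.
\end{proof}

We can now state the two main results.

\begin{theorem}\label{thm:converse}
Under Assumption~\ref{ass}, system \eqref{sys} is safe over $[0,T]$ if and only if it has a round certificate of some finite order. If it is safe with tolerance $\epsilon$, order $n\lceil4LMT/\epsilon\rceil$ suffices.
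\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:tube} and~\ref{prop:general}.
\end{proof}

\begin{theorem}\label{thm:table}
The supremum of $\kappa$ over all safe problems $(f,\cD,\cX,\cS,T)$ in $\R^n$ that satisfy Assumption~\ref{ass} is as follows.
\begin{center}
\begin{tabular}{l|cccc}
&$n=1$&$n=2$&$n=3$&$n\ge4$\\\hline
$\cS$ without cavities&$0$&$0$&$1$&$\infty$\\
$\cS$ arbitrary&$0$&$1$&$\infty$&$\infty$
\end{tabular}
\end{center}
The same table holds for $\kreg$. The first row is unchanged if $f$ is required to be polynomial and $\cX$ and $\cS$ to be Euclidean balls.
\end{theorem}

\begin{proof}
For $n=1$ the domains of Lemma~\ref{lem:domains} are intervals. For $n=2$ without cavities they are connected planar domains with connected complement, hence discs. In both cases they form a chain of order $0$, and Lemma~\ref{lem:round} gives $\kappa=0$. Proposition~\ref{prop:one} gives the two upper bounds equal to $1$. Examples~\ref{ex:shell} and~\ref{ex:ball} below give the matching lower bounds for $\kreg$, and $\kreg\le\kappa$.
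\end{proof}

\begin{remark}
The lower bounds for $\kreg$ apply to every template $v=w(\Theta_t(z))$ in which $\{w\le0\}$ is compact and $0$ is a regular value of $w$, even if $w$ is tailored to the system. By Lemma~\ref{lem:round}, the lower bounds also apply to methods that move a ball inside the safe set and check a strict inequality only on its boundary.
\end{remark}

\begin{remark}
Some hypothesis on the shape of $\cX$ is necessary in Theorem~\ref{thm:converse}. If $f=0$ and $\cX$ is the core circle of an annulus $\cS$, then $E_0$ contains a loop that is not contractible in $\cS\times\R^k$. No round certificate of any order exists.
\end{remark}

\section{Examples}

The first two examples complete the proof of Theorem~\ref{thm:table}. The third shows that the linear dependence on $T$ in Theorem~\ref{thm:converse} is sharp. Throughout, $d\in\cD_\ell$ is a matrix. In the first two examples we fix $q\ge1$ and set
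\[
T=q\pi+1,\qquad c=\frac2{2T-1},\qquad\text{so that}\quad 2cT=2+c .
\]

\begin{example}[A shell]\label{ex:shell}
Let $n=\ell$ and $\cS=\{1<\|x\|<3\}$. Write $\omega=x/\|x\|$ and $\xi=\|x\|-2$, so that $\cS=\{|\xi|<1\}$. Near $\overline\cS$, consider $\dot x=dx+c(1-\omega_1)\omega$, that is,
\[
\dot\omega=d\,\omega,\qquad\dot\xi=c(1-\omega_1).
\]
Let $x_0$ be the point with $\omega=e$ and $\xi=-1+c$. Starting from $x_0$, the angle between $\omega(t)$ and $e$ is at most $t$. Hence $\int_0^T(1-\omega_1)\,dt\le2T-\pi$, and
\begin{equation}\label{xi}
-1+c\le\xi(t)\le1-(\pi-2)c\qquad(0\le t\le T).
\end{equation}
So the system is safe from a small closed ball $\cX$ centred at $x_0$.

From a state with $\omega=-e$, the disturbance $d=0$ would increase $\xi$ by $2cT>2$, so the trajectory leaves $\cS$. By Proposition~\ref{prop:tube}, $\omega$ omits the value $-e$ on $E_0$ for every certificate, and is null-homotopic there. If the certificate is regular, $\omega$ is then null-homotopic on $E_{q\pi}$. Under $d_\zeta$ we have $\omega=\gamma_\zeta$, and $\xi(t)$ does not depend on $\zeta$. Lemma~\ref{lem:loop} gives $\kreg\ge1$ for $n=2$ and $\kreg\ge q+1$ for $n=3$.
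\end{example}

\begin{example}[A ball]\label{ex:ball}
Let $n\ge\ell+1$, $x=(p,\xi,x')\in\R^\ell\times\R\times\R^{n-\ell-1}$ and $\cS=\{\|x\|^2<2\}$. Consider
\[
\dot p=d\,p,\qquad\dot\xi=c(1-p_1)+5(1-\|p\|^2)^2,\qquad\dot x'=0 .
\]
From $x_0=(e,-1+c,0)$ we have $\|p\|\equiv1$, and \eqref{xi} holds again. So the system is safe from a small closed ball $\cX$ centred at $x_0$.

A state with $p=0$ has $\dot\xi>5$ and leaves $\cS$ within unit time. Thus $\omega=p/\|p\|$ is defined on $E_{q\pi}$ for every certificate. Next take $p=-re$ with $0<r<\sqrt2$, put $s=1-r$, and apply $d=0$. During $[0,T]$, the coordinate $\xi$ would increase by
\[
cT(1+r)+5T(1-r^2)^2\ \ge\ 2-s+\tfrac c2+5Ts^2\ >\ 2+2s\ \ge\ 2\sqrt{2-r^2}.
\]
The strict inequality holds because $5Ts^2-3s+\frac c2$ has discriminant $9-10cT<0$. The last expression bounds the length of the corresponding chord of $\cS$, so the trajectory leaves $\cS$. Hence $\omega$ omits $-e$ on $E_0$.

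As before, Lemma~\ref{lem:loop} gives $\kreg\ge1$ for $\ell=2$, $n=3$, and $\kreg\ge q+1$ for $\ell=3$, $n\ge4$. In the first case the disturbance is scalar, and $\kappa=\kreg=1$ by Proposition~\ref{prop:one}.
\end{example}

\begin{example}[Linear growth for one system]\label{ex:linear}
Let $\ell=3$, $x=(p,\xi)\in\R^4$ and $\cS=\{\|x\|^2<2\}$. Let $\cX$ be the closed ball of radius $1/50$ centred at $x_0=(e,0)$. Consider
\[
\dot p=d\,p+(1-\|p\|^2)p,\qquad\dot\xi=-\xi+5(1-\|p\|^2).
\]
We claim that, for a constant $C$ and all $T\ge\pi+1$,
\[
\frac{T-1}{\pi}<\kappa\le CT .
\]
The variable $w=1-\|p\|^2$ satisfies $\dot w=-2w(1-w)$. The compact set $\{|w|\le\frac1{20},\ |\xi|\le\frac12\}$ lies in $\cS$ and contains $\cX$ in its interior. The field points strictly inward on each of its faces. The system is therefore safe with a tolerance independent of $T$, and Theorem~\ref{thm:converse} gives the upper bound.

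A state of $\cS$ with $p=0$ has $\dot\xi>5-\sqrt2>2\sqrt2$ and leaves $\cS$ within unit time. So $\omega=p/\|p\|$ is defined on $E_{q\pi}$ for $q=\lfloor(T-1)/\pi\rfloor$. For a round certificate this tube is contractible. The trajectories from $x_0$ under $d_\zeta$ are $(\gamma_\zeta,0)$. Lemma~\ref{lem:loop} gives $\kappa\ge q+1$.
\end{example}

\section{Conclusion}

For convex initial sets, finite-time safety of system \eqref{sys} can always be certified by a quadratic function in moving coordinates, provided that auxiliary states are allowed. For safe sets without cavities, the worst-case number of such states is zero in the plane, one in three dimensions, and unbounded from dimension four on.

These are existence results. We have not bounded the derivatives of $\Theta_t$ or the gain of the auxiliary equation. We also do not know the exact growth constant in Example~\ref{ex:linear}, or the optimal dependence on $\epsilon$ in Theorem~\ref{thm:converse}.

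\section*{Appendix A}

We use the following consequence of the disc theorem and the isotopy extension theorem \cite[Chapter 8]{Hirsch}. Given a moving ball and a fixed ball in a connected manifold without boundary, a smooth compactly supported family of diffeomorphisms carries the first onto the second.

\begin{proof}[Proof of Proposition~\ref{prop:tube}]
Along a trajectory, $v$ does not increase while $x\in\overline\cS$. A trajectory that starts in $E_T$ therefore cannot reach $\partial\cS$, where $v\ge0$, and it stays in $E_T$.

Let $v$ be regular. Smoothing a large negative multiple of $\nabla_zv$ gives a compactly supported smooth field $W(z,t)$ with $\nabla_zv\cdot W-\partial_tv<0$ on $\{v=0\}$. An orbit of $(W,-1)$ that starts in $E_s$ cannot reach $\{v=0\}$, and hence cannot reach $\partial\cS$. Following these orbits until $t=0$ retracts $E_s$ onto $E_0$.

If $v$ is round, then $\{v(\cdot,0)<0\}$ is diffeomorphic to an open ball. It meets $\cS\times\R^k$ and misses $\partial\cS\times\R^k$, so it equals $E_0$.
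\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Extend $B^+_t$ to a short interval $I=[t_*-\delta,t_*]\subset(a,b)$, on which it is still a funnel for $G^+$ and contains $B^-_t$ in its interior. Parametrize $B^+_t$ by $2\B$ and apply the fact above in its interior. This gives a smooth family of diffeomorphisms $\Psi_t\colon B^+_t\to2\B$, $t\in I$, with $\Psi_t(B^-_t)=\B$.

Put $r=\|\Psi_t\|$. There are $\eta\in(0,\frac12)$ and $C>0$ such that $\dot r<0$ along $G^-$ for $1\le r\le1+\eta$, $\dot r<0$ along $G^+$ for $2-\eta\le r\le2$, and $\dot r<C$ along both fields for $1\le r\le2$. Choose a smooth nondecreasing $\varrho$ on $I$, equal to $1$ near the left end and to $2$ near the right end, with $\dot\varrho>C$ whenever $1+\eta\le\varrho\le2-\eta$. Let $\theta$ pass from $0$ to $1$ during those times. Then $\{r\le\varrho(t)\}$ is a funnel for the combined field, and it joins $B^-_t$ smoothly to $B^+_t$.
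\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Repeated use of Lemma~\ref{lem:glue} in the manifold $\cS\times\R^k$ gives one extension and one funnel $B_t$ on $[0,T]$, with $\cX\times\{0\}\subset\Int B_0$. Choose a compactly supported family of diffeomorphisms $\Psi_t$ of $\R^{n+k}$ with $\Psi_t(B_t)=\B$, and put $r=\|\Psi_t(z)\|$. Since $f$ and $g$ are bounded, $\dot r\le C$ wherever $r>0$, for some $C>0$.

Take $\eta\in(0,1)$ so small that $\dot r<0$ for $|r-1|\le\eta$, that $r<1-\eta$ on $\cX\times\{0\}$ at $t=0$, and that $r>1+\eta$ whenever $x\notin\cS$. Choose a smooth diffeomorphism $\chi$ of $[0,\infty)$, linear near $0$, with
\[
\chi(1-\eta)<1,\qquad\chi(1+\eta)^2>1+T,\qquad(\chi^2)'\le1/C\ \text{ outside }[1-\eta,1+\eta].
\]
Then $\Theta_t=\chi(r)\Psi_t/r$ is a smooth family of diffeomorphisms. The function $v=\chi(r)^2-1-t$ satisfies the two sign conditions in \eqref{bar}, and $\mathcal L^dv=(\chi^2)'(r)\dot r-1\le0$ everywhere.
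\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:domains}]
Let $R_t$ be the set of states reached from $\cX$ at time $t\ge0$. By compactness and the bound on $f$, there are $T_1>T$ and $\delta>0$ with $\dist(R_t,\R^n\setminus\cS)\ge\delta$ for $t\le T_1$. Put $u(x,t)=e^{-Lt}\dist(x,R_t)$. Comparing trajectories with the same disturbance gives $u(x(s),t+s)\le u(x(0),t)$ along every trajectory. With $\Lambda=T_1e^{LT_1}/\delta$, define
\[
\tau_0(x)=\min\Big\{T_1,\ \inf_{t\ge0}\big(t+\Lambda u(x,t)\big)\Big\}.
\]
This function is Lipschitz, vanishes on $\cX$ and equals $T_1$ outside $\cS$. It satisfies $\tau_0(x(s))\le\tau_0(x(0))+s$, so $\nabla\tau_0\cdot f\le1$ almost everywhere.

Fix $T'\in(T,T_1)$. For small $\eta>0$, mollify $(1-\eta)\tau_0-\eta$ and make a $C^1$-small perturbation to a Morse function $\tau$. By (S), we can arrange that
\[
\tau<0\text{ on }\cX,\qquad\tau>T'\text{ outside }\cS,\qquad\nabla\tau\cdot f<1\text{ on }\overline\cS\times\cD .
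\]
There are finitely many critical values in $[0,T']$. Choose disjoint intervals $[a_1,b_1],\dots,[a_J,b_J]\subset[0,T']$ of regular values, in increasing order and of total length $T$. Put $t_j=t_{j-1}+b_j-a_j$. Let $K^j_t$ be the component of $\{\tau\le a_j+t-t_{j-1}\}$ that contains $\cX$. These domains have the required properties.

Suppose that $\cS$ has no cavities. Each bounded component of $\R^n\setminus K_t^j$ lies in $\cS$, since otherwise it would contain a cavity. Add all these components to $K^j_t$. This operation only deletes boundary components, commutes with compactly supported isotopies, and preserves the strict inclusions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We find $h>0$, independent of $A$, such that the assertion holds on every subinterval of $[a,b]$ of length at most $h$. The lemma then follows by taking the last ball of each funnel as the next set $A$ and applying Lemma~\ref{lem:glue}. We use $\Pi$ as local coordinates on $\widetilde K$, so mollification is defined near compact subsets of $U$.

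\emph{Step 1: a function with a uniform derivative bound.} By Proposition~\ref{prop:exhaust}, $A$ lies in a finite contractible subcomplex $N$ of the lift of a fixed smooth triangulation of $K$. In the barycentric subdivision, let $\varphi$ be $0$ at the vertices in $N$, $1$ at all other vertices, and affine on each simplex. Then $\{\varphi<1\}$ is relatively compact in $\widetilde K$, and $\{\varphi<\frac34\}$ deformation retracts linearly onto $N$. Removing the boundary of a manifold does not change its homotopy type, so
\[
O=U\cap\{\varphi<\tfrac34\}
\]
is contractible. The function $\varphi$ is locally Lipschitz. Since $K$ has finitely many simplices and $\tilde f$ is bounded, $\tilde f\varphi\le C_0$ almost everywhere, with $C_0\ge0$ \emph{independent of $N$}.

\emph{Step 2: a transverse field.} Let $\rho\ge0$ be the lift of a smooth function on $K$ that vanishes exactly on $\partial K$ and has nonzero gradient there. Consider a point $p$ with $\frac18\le\varphi(p)\le\frac78$. The open simplex containing $p$ has vertices of both kinds, so some vector tangent to it at $p$ increases $\varphi$ at rate $2$. The rate is the same for the restriction of $\varphi$ to every simplex containing $p$. The corresponding constant field thus increases $\varphi$ at a rate greater than $1$ almost everywhere near $p$. If $p\in\partial\widetilde K$, the vector is tangent to the boundary, and we tilt it slightly outward. Outside $\{\frac18\le\varphi\le\frac78\}$ we use $-\nabla\rho$. A partition of unity gives a smooth field $Y$ on $\widetilde K$ with
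\[
Y\rho<0\text{ on }\partial\widetilde K,\qquad Y\varphi\ge1\text{ a.e. on }\{\tfrac18<\varphi<\tfrac78\}.
\]

\emph{Step 3: staying off the boundary.} Put $Q=\varphi+\eta/\rho$ on $U$. The set $\{Q\le\frac34\}$ is compact and lies in $O$. We claim that, for small $\eta>0$, we have $Q\le\frac13$ on $A$ and
\[
\tilde fQ\le C_0+1\text{ a.e.},\qquad YQ\ge\tfrac12\text{ a.e. on }\{Q>\tfrac14,\ \varphi<\tfrac78\}.
\]
The bound on $A$ holds because $\varphi=0$ there. By strict invariance, $\tilde f\rho>0$ wherever $\rho$ is small. So $\tilde f(1/\rho)$ is bounded above, which gives the first displayed inequality. Similarly, $Y(1/\rho)$ is bounded below on $\{\varphi\le\frac78\}$, which gives the second where $\varphi>\frac18$. Where $\varphi\le\frac18$ and $Q>\frac14$, we have $\rho<8\eta$. There $Y(\eta/\rho)\ge c_0/\eta$ for a constant $c_0>0$, and this dominates the bounded term $Y\varphi$.

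\emph{Step 4: the balls.} By (S), there is a smooth $Q'$ near $\{Q\le\frac34\}$ with $|Q'-Q|<\frac1{12}$, such that $YQ'>0$ and $\tilde fQ'<C_0+2$ on $\{\frac13\le Q\le\frac34\}$. For $s\in[\frac12,\frac23]$, the set
\[
D(s)=\{Q\le\tfrac34,\ Q'\le s\}
\]
is a compact smooth domain in $\{Q<\frac34\}$. Its interior contains $\{Q\le\frac13\}$, and hence $A$.

The flow of $-Y$ preserves $O$ and decreases $Q$ at rate at least $\frac12$ while $Q>\frac14$. Every orbit in $O$ therefore reaches $D(s)$. It can cross $\partial D(s)$ only transversally and inward, so the entry time is continuous. Thus $O$ deformation retracts onto $D(s)$, and $D(s)$ is contractible. A compact contractible smooth manifold of dimension $2$ or $3$ is a ball, by the classification of surfaces and the Poincar\'e theorem \cite{MTian}.

Finally, let $s$ increase from $\frac12$ at rate $C_0+2$. This gives a funnel on any interval of length at most $h=1/(6(C_0+2))$.
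\end{proof}

\section*{Appendix B}

An admissible domain $K\subset\R^3$ is irreducible. Indeed, a smooth sphere in $\Int K$ bounds a ball in $\R^3$ by Alexander's theorem. The complement of $K$ is connected and unbounded and misses the sphere, so it misses the ball.

The next proof follows the pattern of Waldhausen's study of universal covers through hierarchies \cite{Wald}. What we need in addition is that a single triangulation works for all compact sets.

\begin{proposition}[Contractible subcomplexes]\label{prop:exhaust}
An admissible domain $K$ has a smooth triangulation such that every compact subset of $\widetilde K$ lies in a finite contractible subcomplex of the lifted triangulation.
\end{proposition}

\begin{proof}
We work in the piecewise linear (PL) structure given by a smooth triangulation. Call a compact polyhedron \emph{exhaustible} if each component has a PL triangulation with the stated property. The property passes to subdivisions. Points and PL balls are exhaustible.

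Suppose that a connected polyhedron $P$ is obtained from an exhaustible $P'$ by attaching $\Sigma\times[0,1]$ along a PL embedding of $\Sigma\times\{0,1\}$. Suppose also that $\Sigma$ is connected and exhaustible, and that $\pi_1(\Sigma)\to\pi_1(P)$ is injective. We claim that $P$ is exhaustible.

Triangulate $P$ so that the given simplices of $P'$, and the prisms over the given simplices of $\Sigma$, are subcomplexes. The universal cover of $P$ is a tree of spaces \cite{SW}. Its vertex spaces are universal covers of components of $P'$, and its edge spaces are copies of $\widetilde\Sigma\times[0,1]$. A compact set $A$ lies over a finite subtree. For each edge $i$ of the subtree, choose a finite contractible subcomplex $N_i\subset\widetilde\Sigma$ such that $N_i\times[0,1]$ contains the part of $A$ in that edge space. For each vertex, choose a finite contractible subcomplex of the vertex space that contains its part of $A$ and the adjacent ends of the cylinders $N_i\times[0,1]$. The union is a finite subcomplex containing $A$. It is a tree of contractible spaces, hence contractible. This proves the claim.

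It follows that circles are exhaustible. So are all compact connected orientable surfaces other than the sphere: cut along a nonseparating circle if the surface is closed, and then along arcs. This settles $n=2$. For $n=3$, we use Haken's hierarchy theorem \cite{Wald}, \cite[Chapter 13]{Hempel}. It reduces a compact orientable irreducible $3$-manifold with nonempty boundary to a union of balls, by finitely many cuts along connected, two-sided, properly embedded, $\pi_1$-injective surfaces that are not spheres. Undoing the cuts one at a time and applying the claim completes the proof.
\end{proof}

\begin{proposition}[Separating functions]\label{prop:height}
If $K$ is admissible, every compact $A\subset U$ is separated by a smooth function.
\end{proposition}

\begin{proof}
We first check that $\pi_1(K)$ has a total order invariant under left multiplication. For $n=2$ the group is free, and free groups have such orders. For $n=3$, the irreducible manifold $K$ is either a ball or has positive first Betti number. A compact connected orientable irreducible $3$-manifold with positive first Betti number has a left-orderable fundamental group \cite[Theorem 1.1 and Lemma 3.3]{BRW}.

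By Farrell's theorem \cite{Farrell}, quoted in \cite[Theorem 2.11]{BRW}, left-orderability of $\pi_1(K)$ yields a topological embedding $(\Pi,\sigma_0)\colon\widetilde K\to K\times\R$. The continuous function $\sigma_0$ separates $A$. So does any smooth function that differs from it on $A$ by less than half a gap.
\end{proof}

\begin{thebibliography}{99}

\bibitem{PJ} S. Prajna, A. Jadbabaie, Safety verification of hybrid systems using barrier certificates, in: Hybrid Systems: Computation and Control, Springer, 2004, 477--492.

\bibitem{Li} Y. Li, C. Wu, T. Wu, S. Wang, B. Xue, Converse barrier certificates for finite-time safety verification of continuous-time perturbed deterministic systems, Systems Control Lett., arXiv:2402.17167.

\bibitem{MT} A. Majumdar, R. Tedrake, Funnel libraries for real-time robust feedback motion planning, Int. J. Robot. Res. 36 (2017) 947--982.

\bibitem{GSW} L. Gr\"une, E. D. Sontag, F. R. Wirth, Asymptotic stability equals exponential stability, and ISS equals finite energy gain---if you twist your eyes, Systems Control Lett. 38 (1999) 127--134.

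\bibitem{WS} R. Wisniewski, C. Sloth, Converse barrier certificate theorems, IEEE Trans. Automat. Control 61 (2016) 1356--1361.

\bibitem{Ratschan} S. Ratschan, Converse theorems for safety and barrier certificates, IEEE Trans. Automat. Control 63 (2018) 2628--2632.

\bibitem{Liu} J. Liu, Converse barrier functions via Lyapunov functions, IEEE Trans. Automat. Control 67 (2022) 497--503.

\bibitem{MS} M. Maghenem, R. G. Sanfelice, On the converse safety problem for differential inclusions: solutions, regularity, and time-varying barrier functions, IEEE Trans. Automat. Control 68 (2023) 172--187.

\bibitem{MC} P. Mestres, J. Cort\'es, Converse theorems for certificates of safety and stability, arXiv:2406.14823.

\bibitem{Xue} B. Xue, Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification, arXiv:2611.04888.

\bibitem{KK} M. D. Kvalheim, D. E. Koditschek, Necessary conditions for feedback stabilization and safety, arXiv:2106.00215.

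\bibitem{dSA} M. de Sa, A. D. Ames, Topological obstructions to the existence of control barrier functions, arXiv:2603.18422.

\bibitem{Wilson} F. W. Wilson, The structure of the level surfaces of a Lyapunov function, J. Differential Equations 3 (1967) 323--329.

\bibitem{TSH} S. Tesfazgi, L. Sprandl, S. Hirche, Learning geometrically-informed Lyapunov functions with deep diffeomorphic RBF networks, arXiv:2504.02607.

\bibitem{Platzer} A. Platzer, The structure of differential invariants and differential cut elimination, Log. Methods Comput. Sci. 8(4) (2012).

\bibitem{DDT} E. Dupont, A. Doucet, Y. W. Teh, Augmented neural ODEs, in: Advances in Neural Information Processing Systems 32, 2019.

\bibitem{Milnor} J. Milnor, Morse Theory, Princeton University Press, 1963.

\bibitem{Vinter} R. Vinter, Convex duality and nonlinear optimal control, SIAM J. Control Optim. 31 (1993) 518--538.

\bibitem{Farrell} F. T. Farrell, Right-orderable deck transformation groups, Rocky Mountain J. Math. 6 (1976) 441--447.

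\bibitem{BRW} S. Boyer, D. Rolfsen, B. Wiest, Orderable 3-manifold groups, Ann. Inst. Fourier 55 (2005) 243--288. Numbering as in arXiv:math/0211110.

\bibitem{BS} R. Bott, H. Samelson, On the Pontryagin product in spaces of paths, Comment. Math. Helv. 27 (1953) 320--337.

\bibitem{LSW} Y. Lin, E. D. Sontag, Y. Wang, A smooth converse Lyapunov theorem for robust stability, SIAM J. Control Optim. 34 (1996) 124--160.

\bibitem{Hirsch} M. W. Hirsch, Differential Topology, Springer, 1976.

\bibitem{MTian} J. Morgan, G. Tian, Ricci Flow and the Poincar\'e Conjecture, American Mathematical Society, 2007.

\bibitem{Wald} F. Waldhausen, On irreducible 3-manifolds which are sufficiently large, Ann. of Math. 87 (1968) 56--88.

\bibitem{SW} P. Scott, C. T. C. Wall, Topological methods in group theory, in: Homological Group Theory, Cambridge University Press, 1979, 137--203.

\bibitem{Hempel} J. Hempel, 3-Manifolds, Princeton University Press, 1976.

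\end{thebibliography}

\end{document}
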